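# Rank-Imputed Validation for Near-Optimal Choice of k in Nearest Neighbor Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracy of a nearest neighbor classifier depends on the number of neighbors $k$, which must be chosen from the training data. Hold-out validation competes only with classifiers trained on part of the sample, and published guarantees for leave-one-out validation deteriorate with $k$. We propose Rank-Imputed Validation (**RIV**), which estimates the errors of all $n$ full-sample $k$-NN classifiers simultaneously. RIV writes each vote as a condition on an absolute rank and imputes the contribution that a training query makes to its own rank. Using the exact joint law of these ranks, we prove that the selected $k$ is within $O(\log^6(n/\delta)/\sqrt n)$ of the best $k$ for the observed sample, with probability $1-\delta$. The constant is absolute: it depends on neither the distribution, the metric nor the dimension. Every selector has worst-case regret $\Omega(\sqrt{\log n/n})$, even on the real line. The minimax regret of choosing $k$ is therefore $n^{-1/2}$ up to logarithmic factors.

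## 1 Introduction

A sample of size $n$ defines $n$ nearest neighbor classifiers, one for each $k$. With an independent validation set of the same size, we could find the best of them to within $O(\sqrt{\log n/n})$. Can we do nearly as well from the training sample alone, with no assumption on the distribution?

The classical tools do not answer this question. Holding out data changes the classifiers being compared. Leave-one-out validation barely changes them, but its distribution-free mean squared error is of order $\sqrt k/n$ (Devroye & Wagner, 1979), and its published tail bounds weaken with both $k$ and the dimension (Celisse & Mary-Huard, 2018).

Our approach has a parallel in conformal ranking. Liao et al. (2026) split an absolute rank into a known relative rank and a latent count. They then work with the exact conditional law of that count and the resulting mixture CDF, in place of a worst-case envelope. A nearest neighbor vote has the same structure, and the classification error is a mixture CDF of absolute ranks.

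In this work, we use this structure to answer the question affirmatively. Our method, RIV, imputes the latent part of each rank from auxiliary training points. Its analysis uses the exact joint law of the ranks and needs no geometric bound on how neighborhoods overlap.

Our contributions are the following:

- We estimate the errors of $M$ full-sample classifiers simultaneously, to within $\mathrm{polylog}(nM/\delta)/\sqrt n$. This covers nearest neighbor rules with arbitrary dissimilarities, histogram and moving-window rules, and finite-precision kernel rules.
- We deduce an oracle inequality with leading constant one over all $k\in\{1,\dots,n\}$. To our knowledge, no distribution-free inequality with remainder $n^{-1/2+o(1)}$ was known, even on the real line.
- We prove a lower bound that matches up to logarithmic factors.

## 2 Background

**Selection setup.** Let $\mathcal X$ carry a measurable dissimilarity $\rho$, for example a metric. Throughout, $c$ and $C$ denote positive absolute constants, and $[n]=\{1,\dots,n\}$.

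**Assumption 2.1.** The space $\mathcal X$ is standard Borel, $n\ge2$, and $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ are i.i.d. in $\mathcal X\times\{0,1\}$.

**Remark 2.2 (Ties).** Each observation receives an independent uniform mark $U_i\in[0,1]$, and we write $Z_i=(X_i,U_i)$. A query $x$ ranks the sample lexicographically by $(\rho(x,X_i),U_i)$. We regard queries as marked points too, and ignore their marks. The law $Q_y$ of $Z_i$ given $Y_i=y$ has no atoms.

The classifier $g_k$ predicts $1$ when more than half of the first $k$ labels equal $1$. For a classifier $g$ built from the marked sample $\mathcal D_n$, define
$$
\mathrm{Err}(g)=\mathbb P(g(X)\ne Y\mid\mathcal D_n),\qquad
\mathrm{Reg}(\hat k)=\mathrm{Err}(g_{\hat k})-\min_{k\in[n]}\mathrm{Err}(g_k).
$$
The benchmark knows the distribution and chooses $k$ after seeing the sample.

**Hold-out and leave-one-out validation.** Holding out $v$ points selects, to within $O(\sqrt{\log n/v})$, the best rule trained on the other $n-v$ points (Devroye et al., 1996). The lost training data have a cost. Take $n$ equally likely atoms with independent fair labels, and average over the labeling. Any rule trained on $n-v$ points has error at least $\frac12(1-1/n)^{n-v}$, whereas $g_1$ has error $\frac12(1-1/n)^n$. The gap is at least $v/(2en)$. Hence this analysis cannot certify regret below order $n^{-1/3}$.

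Leave-one-out validation satisfies the following bound.

**Theorem 2.3** (Devroye & Wagner, 1979). *For $k<n$, the leave-one-out estimate of $\mathrm{Err}(g_k)$ has mean squared error at most $C\sqrt k/n$.*

For $k$ close to $n$, this order is attained, so the root mean squared error can be of order $n^{-1/4}$. Selection also requires tail bounds. In $\mathbb R^d$, Celisse & Mary-Huard (2018) bound deviations of the estimate from its mean by $\exp(-nt^2/(C_dk^2))$. This is uninformative once $k$ exceeds $\sqrt n$.

## 3 Methodology and theoretical analysis

**Votes as absolute ranks.** Put $r_1=\lfloor k/2\rfloor+1$ and $r_0=\lceil k/2\rceil$. Fix a class $y$ and a query $x$. The *reference point* is the point with relative rank $r_{1-y}$ within class $1-y$. Let $B(x)$ be the set of marked points that $x$ ranks before it. If class $1-y$ has fewer than $r_{1-y}$ points, let $B(x)$ be the whole space. The absolute rank of the reference point is
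$$
A(x)=r_{1-y}+N(x),\qquad N(x)=\#\{i:Y_i=y,\ Z_i\in B(x)\}.
$$

**Proposition 3.1 (Conditional Rank Law).** *We have $g_k(x)=y$ if and only if $A(x)>k$. Condition on all labels and on the points of class $1-y$, and let $n_y$ be the size of class $y$. Then, for queries $x_1,\dots,x_s$ and complex numbers $u_1,\dots,u_s$,*
$$
\mathbb E\prod_{j}u_j^{N(x_j)}=\Big(\int\prod_j u_j^{\mathbf 1\{z\in B(x_j)\}}\,dQ_y(z)\Big)^{n_y}.
$$

The proof is in Appendix B.1. In particular, $N(x)$ is conditionally binomial. If $Q_0=Q_1$, averaging over the other class recovers the negative hypergeometric law used by Liao et al. (2026).

**From the mixture CDF to product statistics.** The error on class $y$ is the mixture CDF $\int\mathbf 1\{A(x)\le k\}\,dQ_y(x)$. Our method applies to every rule with a representation of this kind.

**Definition 3.2.** A classifier $g$ is a *count rule of weight $W$*, for an integer $W\ge1$, if for each class $y$,
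$$
g(x)=y\iff\sum_{i:Y_i=y}K_y(x,Z_i)\ge t_y(x).
$$
Here $K_y\in\{0,\dots,W\}$ and $t_y\in\mathbb Z$ are measurable functions computed from the labels and the points of class $1-y$.

By Proposition 3.1, each $g_k$ is a count rule of weight $1$. So are histogram and moving-window rules. A kernel rule with nonnegative $b$-bit fixed-point weights is a count rule of weight $2^b$.

Let $q=nW+1$ and $\zeta=e^{2\pi\mathrm i/q}$. Fourier inversion on $\{0,\dots,q-1\}$ gives
$$
\mathbf 1\{s\ge t\}=\sum_{a=0}^{q-1}c_a(t)\zeta^{as},\qquad |c_a(t)|\le\beta_a,\qquad\sum_a\beta_a\le2+\log q. \tag{1}
$$
Summing a geometric series shows that we may take $\beta_0=1$ and $\beta_a=1/(2\min\{a,q-a\})$ for $a\ge1$. It therefore suffices to estimate quantities of the form
$$
T=n_y\int\gamma(x)\prod_{i:Y_i=y}\chi_x(Z_i)\,dQ_y(x),\qquad|\chi_x(z)|=1. \tag{2}
$$

**Rank-imputed validation (RIV).** When a training point $x$ serves as a query in (2), we must decide what it contributes to its own count. For $k$-NN without ties, leave-one-out validation always assigns $0$ and resubstitution always assigns $1$. These are the two ends of an envelope for the absolute rank.

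RIV imputes this contribution separately at each frequency. It approximates the function $\chi_x$ by a short product of the functions attached to other points, and evaluates that product at $x$.

Fix an integer $L$. A *word* in a set $S$ is a product of at most $2L$ functions $\chi_z^{\pm1}$ with $z\in S$. Repetitions are allowed, and the empty word is the constant $1$.

> **Algorithm 1: Rank-Imputed Validation**
>
> **Input:** the sample, $M$ count rules of weight $W$, and $\delta\in(0,1)$.
>
> **Step 1: Assign roles.** Set $L=\lceil6\log(nMW/\delta)\rceil$ and $J=\lceil\log_2n\rceil$. Independently make each point an *evaluation point*, a *gauge point* or a *landmark*, with probability $1/3$ each. Give the landmarks independent uniform priorities in $[0,1]$.
>
> **Step 2: Impute.** For each rule, class $y$ and frequency $a$, put $\chi_x(z)=\zeta^{aK_y(x,z)}$ and $\gamma(x)=c_a(t_y(x))$. Use only points of class $y$ in the following operations.
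>
> 1. For $0\le j\le J$, let $\mathcal L_j$ contain the landmarks of priority at most $2^{j-J}$.
> 2. For each evaluation point $x$, find the least $j$ for which some word $\lambda$ in $\mathcal L_j$ satisfies
> $$\sum_{z\text{ gauge}}|\chi_x(z)-\lambda(z)|^2\le128L^2. \tag{3}$$
> 3. Let $\lambda_x$ be the first such word in a fixed enumeration, and set $w(x)=\lambda_x(x)$. If no level succeeds, set $w(x)=1$.
> 4. With the product taken over all other points of class $y$, compute
> $$\hat T_{y,a}=3\sum_{x\text{ evaluation}}\gamma(x)\,w(x)\prod_{z\ne x}\chi_x(z). \tag{4}$$
>
> **Step 3: Select.** For each rule, let $\widehat{\mathrm{Err}}$ be the real part of $1-\frac1n\sum_{y,a}\hat T_{y,a}$, clipped to $[0,1]$. Return a minimizing rule.

The roles affect only the estimates. Every candidate classifier is trained on all $n$ points. The following theorem is proved in Appendix B.2.

**Theorem 3.3 (Simultaneous Accuracy).** *Under Assumption 2.1, let $\mathcal G$ be a family of $M$ count rules of weight $W$. With probability at least $1-\delta$,*
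$$
\max_{g\in\mathcal G}\big|\widehat{\mathrm{Err}}(g)-\mathrm{Err}(g)\big|\le\frac{C\log^6(nMW/\delta)}{\sqrt n}.
$$

The reason for taking the least successful level is a balance between two effects, which we describe up to logarithms. If $m$ landmarks suffice for a group of queries, the inconsistencies among their imputations have total squared size $O(m)$. If $m/2$ landmarks do not suffice, the phases of these queries are nearly independent in batches, which amplifies squared errors by only $O(n/m)$. The product is $O(n)$ at every level.

**Regret and optimality.** Applying Theorem 3.3 to $g_1,\dots,g_n$ gives our main result, proved in Appendix B.3.

**Theorem 3.4 (Full-Sample Oracle Inequality).** *Under Assumption 2.1, the value $\hat k$ selected by RIV satisfies, with probability at least $1-\delta$,*
$$
\mathrm{Err}(g_{\hat k})\le\min_{k\in[n]}\mathrm{Err}(g_k)+\frac{C\log^6(n/\delta)}{\sqrt n}.
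$$
*With $\delta=1/n$, we obtain $\mathbb E\,\mathrm{Reg}(\hat k)\le C\log^6n/\sqrt n$.*

The power of $n$ is optimal, and some logarithmic factor is necessary. The proof is in Appendix B.4.

**Theorem 3.5 (Lower Bound).** *Let $\mathcal X=\mathbb R$ with its usual metric. For all sufficiently large $n$ and every possibly randomized selector $\hat k$, some distribution satisfies*
$$
\mathbb E\,\mathrm{Reg}(\hat k)\ge c\sqrt{\log n/n}.
$$

**Remark 3.6 (Adaptivity).** RIV is consistent for every distribution on which some sequence $k_n$ is consistent. It also inherits every rate slower than $\log^6n/\sqrt n$. By Theorem 3.3, one may select $k$ jointly with one of polynomially many prespecified metrics at the same order of regret.

**Remark 3.7 (Limitations).** The bounds leave the exponent of the logarithm between $1/2$ and $6$. Exhaustive search in Step 2 takes time $n^{O(\log n)}$ for $k$-NN with $\delta=1/n$. Our results concern statistical optimality, and we make no empirical claims.

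## 4 Related work

**Error estimation and the choice of $k$.** Distribution-free analysis of leave-one-out estimates goes back to Rogers & Wagner (1978) and Devroye & Wagner (1979). Celisse & Mary-Huard (2018) study leave-$p$-out estimates, whose closed form already uses the hypergeometric law of a neighbor's absolute rank. Nachum et al. (2025) prove lower bounds for cross-validation. Hall et al. (2008) choose $k$ under smoothness assumptions. Azadkia (2019) analyzes its leave-one-out choice for squared-loss regression, where the loss has no discontinuity at a tied vote.

**Probabilities of data-dependent events.** Acharya et al. (2013) improve on Good–Turing estimation over discrete alphabets by combining nearby counts. Maurer (2022) bounds the mean squared error of missing mass estimation in metric spaces and notes the lack of uniform exponential bounds. Feldman et al. (2026) treat general data-dependent events through leave-one-out estimation. Proposition B.3 and identity (1) handle arbitrary overlapping neighborhoods and arbitrary count thresholds, with polylogarithmic dependence on the confidence level.

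**Related techniques.** The rank decomposition, the mixture viewpoint and the use of the exact law in place of an envelope have counterparts in Liao et al. (2026). The dichotomy between being spanned and being dissociated is familiar from Chang (2002). Lemma B.2 is an approximate form of Rudin's inequality (Rudin, 1960), combined with averaging over dissociated subsets in the spirit of Pisier (1983). The lower bound uses Assouad's hypercube method (see Tsybakov, 2009).

## 5 Conclusion

We determined the minimax regret of choosing $k$ in nearest neighbor classification up to logarithmic factors. In the worst case, the training sample is nearly as useful for this purpose as an independent validation set of the same size, whatever the metric. The exact logarithmic factor and a polynomial-time implementation remain open.

## 6 Impact statement

This work is theoretical, and we foresee no direct societal risk from it.

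## A Poisson processes

Let $\eta$ be a Poisson process with finite non-atomic intensity $\nu$, and write $\eta[f]=\prod_{z\in\eta}f(z)$. We use three standard facts (Last & Penrose, 2017).

**(P1) Generating functional.** For bounded complex $f$, we have $\mathbb E\,\eta[f]=\exp\int(f-1)\,d\nu$. This is the Poisson form of the law in Proposition 3.1.

**(P2) Mecke formula.** For nonnegative or integrable $F$,
$$
\mathbb E\sum_{x_1,\dots,x_s\in\eta\text{ distinct}}F(x_1,\dots,x_s,\eta)=\int\mathbb E\,F\Big(x_1,\dots,x_s,\eta+\sum_i\delta_{x_i}\Big)\,d\nu^{s}.
$$

**(P3) Conditioning.** Take three independent processes of intensity $NQ/3$, where $Q$ is a probability measure and $N\ge1$. Given that they have $N$ points in total, they form an i.i.d. $Q$-sample split uniformly into three groups. By Stirling's bound, this event has probability at least $1/(3\sqrt N)$.

Call $f$ *unimodular* if $|f|\equiv1$, and put $d(f)=\|f-1\|_{L^2(\nu)}$. For unimodular functions,
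$$
d(ff')\le d(f)+d(f'),\qquad d(\bar f)=d(f),\qquad|\mathbb E\,\eta[f]|=e^{-d(f)^2/2}.
$$
Let $\hat d(f)^2=\sum_{z\in\eta}|f(z)-1|^2$. Its summands lie in $[0,4]$, so (P1) and convexity give
$$
\mathbb E\,e^{s\hat d(f)^2/4}\le\exp\big((e^s-1)d(f)^2/4\big).
$$
Taking $s=\pm\log2$ yields
$$
\begin{aligned}
d(f)\le R&\implies\mathbb P\big(\hat d(f)^2>2R^2\big)\le e^{-R^2/12},\\
d(f)>2R&\implies\mathbb P\big(\hat d(f)^2\le2R^2\big)\le e^{-R^2/12}.
\end{aligned}\tag{5}
$$

## B Proofs

### B.1 Proof of Proposition 3.1

We have $r_0+r_1=k+1$. Thus class $y$ wins exactly when fewer than $r_{1-y}$ of the first $k$ points belong to the other class. If the reference point exists, this says that its absolute rank exceeds $k$. Otherwise class $y$ wins, and $A(x)=r_{1-y}+n_y>n\ge k$.

Under the stated conditioning, the sets $B(x_j)$ are fixed and the points of class $y$ are i.i.d. with law $Q_y$. The formula follows by independence. ∎

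### B.2 Proof of Theorem 3.3

Assume until the final step that $n\ge7$ and that $L$ is an integer with $\log n\le L\le n$. Set $R=8L$, so that the threshold in (3) is $2R^2$. The measure $\nu$ is non-atomic with mass at most $n$, and $\|\cdot\|$ denotes the $L^2(\nu)$ norm. The kernel $\chi_x(z)$ is jointly measurable and unimodular.

The first lemma controls all approximate relations among a set of landmarks at once.

**Lemma B.1.** *Let $f_1,\dots,f_m$ be unimodular. Let $\mathcal V$ consist of the products $V$ of at most $4L^2$ factors $f_i^{\pm1}$ that satisfy $d(V)\le R_1:=40L^2$. Then $\phi(x)=\max_{V\in\mathcal V}|V(x)-1|$ satisfies $\|\phi\|^2\le CL^6m$.*

*Proof.* If $m=0$, then $\phi=0$. Otherwise fix a representation of each $V\in\mathcal V$ as such a product. For $\epsilon\in[1/n,2]$, put
$$
\mu=\nu\{\phi>\epsilon\},\qquad s=\big\lfloor\mu\epsilon^2/(25R_1^2)\big\rfloor\le n.
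$$
We claim that $s\le CmL$, and we may suppose that $s\ge1$.

Draw $x_1,\dots,x_s$ independently from the normalized restriction of $\nu$ to $\{\phi>\epsilon\}$. Let $V_a$ attain the maximum at $x_a$, and let $\theta_{ab}\in(-\pi,\pi]$ be the argument of $V_a(x_b)$. Then
$$
|\theta_{bb}|>\epsilon,\qquad\mathbb E\,\theta_{ab}^2\le\frac{\pi^2R_1^2}{4\mu}\quad(a\ne b).
$$
Take independent fair bits $\sigma_a$ and put $U=\prod_aV_a^{\sigma_a}$. For each $b$,
$$
U(x_b)\exp\Big(-\frac{\mathrm i}2\sum_{a\ne b}\theta_{ab}\Big)=e^{\mathrm i(\sigma_b\theta_{bb}+E_b)},\qquad E_b=\sum_{a\ne b}\big(\sigma_a-\tfrac12\big)\theta_{ab}.
$$
We have $\mathbb E E_b^2\le\pi^2\epsilon^2/400$, so $\mathbb P(|E_b|\ge\epsilon/2)<1/10$. When $|E_b|<\epsilon/2$, rounding the displayed quantity to the nearer of $1$ and $e^{\mathrm i\theta_{bb}}$ recovers $\sigma_b$.

Each bit is thus recoverable from $U$ and the points, with error probability below $1/10$. The function $U$ is determined by $m$ integer exponents of absolute value at most $4L^2s$. The binary entropy of $1/10$ is below $1/2$, so Fano's inequality gives
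$$
s/2\le I(\sigma;U\mid x_1,\dots,x_s)\le m\log_2(8L^2s+1)\le CmL.
$$
This proves the claim, and hence $\epsilon^2\nu\{\phi>\epsilon\}\le CL^5m$. Finally,
$$
\|\phi\|^2\le\frac1n+\int_{1/n}^22\epsilon\,\nu\{\phi>\epsilon\}\,d\epsilon\le CL^6m.\qquad∎
$$

The second lemma treats points that a random landmark set often fails to approximate. For $D\ge1$, let $S$ be Poisson with intensity $\nu/D$, and define
$$
\pi_D(x)=\mathbb P\big(d(\chi_x\bar\lambda)>R\text{ for every word }\lambda\text{ in }S\big).
$$
Call $x$ *$D$-free* if $\pi_D(x)\ge1/2$.

**Lemma B.2.** *Let $s\le2L$, and let $a_1,\dots,a_s$ be bounded nonnegative functions supported on $D$-free points. For every unimodular $V_0$ and all signs $\tau_i\in\{\pm1\}$,*
$$
\int\exp\Big(-\frac12d\Big(V_0\prod_{i}\chi_{x_i}^{\tau_i}\Big)^2\Big)\prod_ia_i(x_i)\,d\nu^s\le\prod_i\big(C\sqrt{LD}\,\|a_i\|\big).
$$
*If $D\ge n$, the support condition is unnecessary.*

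*Proof.* The last assertion follows from $\int a_i\,d\nu\le\sqrt n\|a_i\|$.

For the main assertion, take independent Poisson processes $\xi_1,\xi_2$ of intensity $\nu/2$, and put $e[f]=\xi_1[f]\,\overline{\xi_2[f]}$. This random variable is multiplicative in $f$ and has modulus one. By (P1), $\mathbb E\,e[f]=e^{-d(f)^2/2}$. By Hölder's inequality, it suffices to show that, for each $a=a_i$,
$$
\Big\|\int a(x)\,e[\chi_x]\,d\nu\Big\|_{L^{2L}(\mathbb P)}\le C\sqrt{LD}\,\|a\|. \tag{6}
$$

Take $S$ independent of $\xi_1,\xi_2$. Let $S'$ consist of the $x\in S$ for which $d(\chi_x\bar\lambda)>R$ for every word $\lambda$ in $S\setminus\{x\}$. Put $b_x=a(x)/\pi_D(x)$ on the support of $a$, and $b_x=0$ elsewhere. Let $v^2=\sum_{x\in S'}b_x^2$. By (P2),
$$
\int a(x)\,e[\chi_x]\,d\nu=D\,\mathbb E_S\sum_{x\in S'}b_x\,e[\chi_x],\qquad\mathbb E_Sv^2\le\frac{2\|a\|^2}D. \tag{7}
$$

Fix $S$ with $v>0$, and expand $\mathbb E\big|\sum_{x\in S'}b_xe[\chi_x]\big|^{2L}$ over $2L$-tuples. If some point occurs exactly once in a tuple, the associated product $V$ has $d(V)>R$, by the definition of $S'$. These tuples contribute at most $|S|^Lv^{2L}e^{-R^2/2}$.

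In every other tuple, each point that occurs does so at least twice. These tuples contribute at most $(2L)!$ times the coefficient of $t^{2L}$ in $\prod_{x\in S'}(e^{tb_x}-tb_x)$. This series has nonnegative coefficients and is at most $e^{t^2v^2}$ for $t>0$. Choosing $t^2=L/v^2$ bounds the contribution by $(4eL)^Lv^{2L}$.

For fixed $S$, the $L^{2L}$ norm is therefore at most $v\big(\sqrt{4eL}+\sqrt{|S|}\,e^{-16L}\big)$. Apply Minkowski's inequality to (7), then Cauchy–Schwarz and $\mathbb E|S|\le n\le e^L$. This gives (6). ∎

**Proposition B.3 (Product Statistics).** *Let $Z_1,\dots,Z_N$ be i.i.d. from a non-atomic law $Q$, with $1\le N\le n$, and let $|\gamma|\le1$. Define $T$ by (2), with $N,Q$ in place of $n_y,Q_y$. Define $\hat T$ by (4). Then*
$$
\mathbb P\big(|\hat T-T|>CL^5\sqrt n\big)\le n^4e^{-L}.
$$

*Proof.* Let $\nu=NQ/3$. We first take the evaluation, gauge and landmark points to be independent Poisson processes of intensity $\nu$. Denote the evaluation process by $\eta$, and call the other two the *pilot*.

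**Step 1: Levels.** Put $p_j=2^{j-J}$ and $D_j=4L/p_j$ for $0\le j\le J+1$. The imputation rule defines a level $j(x)$ for every point $x$ of the space, where $j(x)=J+1$ means that no word passes (3).

Let $\mathcal E$ be the event that $|\mathcal L_j|\le2p_jn+L$ for all $j\le J$. The Poisson Chernoff bound and $J+1\le n$ give $\mathbb P(\mathcal E^c)\le ne^{-L}$.

Call $x$ *bad* if either of the following holds:

- (a) $j(x)\le J$ and $d(\chi_x\bar\lambda_x)>2R$;
- (b) $j(x)\ge1$ and $x$ is not $D_{j(x)}$-free.

Fix $x$. On $\mathcal E$ there are at most $(7n)^{2L}\le e^{4L^2}$ words. By (5) and a union bound, (a) and $\mathcal E$ hold together with probability at most $e^{-L}$.

Next suppose that $j\ge1$ and $x$ is not $D_j$-free. The process $\mathcal L_{j-1}$ is a union of $2L$ independent processes of intensity $\nu/D_j$. Except with probability $4^{-L}$, it therefore contains a word with $d(\chi_x\bar\lambda)\le R$. By (5), this word passes (3) except with probability $e^{-R^2/12}$. Hence $\mathbb P(j(x)=j)\le2e^{-L}$.

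It follows that $\mathbb E[\nu(\text{bad})\mathbf 1_{\mathcal E}]\le n(2n+1)e^{-L}$. Outside an event of probability $(4n^2+3n)e^{-L}$, we thus have $\mathcal E$, $\nu(\text{bad})\le1$, and no bad evaluation point. Bad points then contribute at most $3$ to $|\hat T-T|$.

**Step 2: An exact moment expansion.** Condition on a pilot in $\mathcal E$. Absorb into $\gamma(x)$ the product of $\chi_x$ over the pilot points. Redefine the diagonal value $\chi_x(x)$ to be $w(x)$. Since $\nu$ is non-atomic, this changes neither $T$ nor any value of $d$.

Let $\mathcal A_j$ be the set of points of level $j$ that are not bad. It contributes $3\Delta_j$ to $\hat T-T$, where
$$
\Delta_j=\int_{\mathcal A_j}\gamma(x)\,\eta[\chi_x]\,d(\eta-\nu)(x).
$$
Write $|\Delta_j|^{2L}$ as an integral over $x_1,\dots,x_{2L}$, and put
$$
V=\prod_{i\le L}\chi_{x_i}\prod_{i>L}\bar\chi_{x_i}.
$$
Group the terms by the partition $P$ of $[2L]$ that records which variables coincide, and apply (P2). A block of size at least two must come from $\eta$, and it produces a unimodular factor. A singleton $\{i\}$ produces $V(x_i)$ if it comes from $\eta$, and $-1$ if it comes from $-\nu$. By (P1),
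$$
\mathbb E|\Delta_j|^{2L}\le\sum_P\int_{\mathcal A_j^{|P|}}e^{-d(V)^2/2}\prod_{\{i\}\in P}|V(x_i)-1|\;d\nu^{|P|}, \tag{8}
$$
with one integration variable per block. The region $d(V)>R$ contributes at most $(4Ln)^{2L}e^{-32L^2}\le1$.

**Step 3: The singleton factors.** Suppose first that $j\le J$. For $x\in\mathcal A_j$, put $h(x,z)=|\chi_x(z)-\lambda_x(z)|$. Then
$$
\|h(x,\cdot)\|\le2R,\qquad h(x,x)=0.
$$
The second identity is the purpose of the imputation.

Let $V'$ be obtained from $V$ by replacing each $\chi_{x_i}$ with $\lambda_{x_i}$. It is a product of at most $4L^2$ landmark factors. If $d(V)\le R$, then $d(V')\le R+4LR\le40L^2$. Let $\phi$ be the function of Lemma B.1 for the landmarks $\mathcal L_j$. Whenever $d(V)\le R$, we obtain
$$
|V(x_i)-1|\le\phi(x_i)+\sum_{i'\ne i}h(x_{i'},x_i). \tag{9}
$$
For $j=J+1$, inequality (9) holds with $\phi\equiv2$ and $h\equiv0$.

**Step 4: Integration.** Insert (9) into (8), drop the restriction $d(V)\le R$, and expand the product. Each singleton chooses either $\phi$ or a *parent* index $i'\ne i$. This defines a graph on the blocks of $P$, with no loops and at most one parent per vertex. Each component is of one of three types:

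- a tree rooted at a singleton that chose $\phi$, which we call a $\phi$-root;
- a tree rooted at a block of size at least two;
- a cycle of at least two singletons, with trees attached.

Fix all variables except the $\phi$-roots. No factor $h$ joins two such roots. We may therefore apply Lemma B.2 with $D=D_j$, assigning to each root the function
$$
a(x)=\mathbf 1_{\mathcal A_j}(x)\,\phi(x)\prod_{i\text{ a child of the root}}h(x,x_i).
$$
The support condition holds for $j\ge1$ because bad points were removed. For $j=0$ it is unnecessary, since $D_0\ge n$. This step removes the exponential factor, and the remaining integral factorizes over components.

Set $H=2R\sqrt n$ and $G_j=C\sqrt{LD_j}\|\phi\|$, with the constant of Lemma B.2. Repeatedly integrate out non-root leaves, keeping the children of $\phi$-roots. Each costs at most $\sup_x\int h(x,z)\,d\nu(z)\le H$. The remaining pieces are bounded as follows.

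- A $\phi$-root with $s$ children costs, by Cauchy–Schwarz,
$$
C\sqrt{LD_j}\int\Big(\int_{\mathcal A_j}\phi(x)^2\prod_{i=1}^sh(x,z_i)^2\,d\nu(x)\Big)^{1/2}d\nu^s(z)\le G_jH^s.
$$
- A block of size $s\ge2$ costs at most $n\le n^{s/2}$.
- A cycle of length $s\ge2$ costs at most the $s$-th power of the Hilbert–Schmidt norm of $h$ on $\mathcal A_j\times\mathcal A_j$. This is at most $H^s$.

A partition together with its choices is determined by giving each index one symbol. The symbol is $\phi$, with cost $G_j$; or a parent index, with cost $H$; or the least index of its nonsingleton block, with cost $\sqrt n$. Consequently,
$$
\mathbb E|\Delta_j|^{2L}\le1+\big(G_j+2LH+2L\sqrt n\big)^{2L}. \tag{10}
$$

**Step 5: Summing the levels.** For $j\le J$, the event $\mathcal E$ and $2^J\le2n$ give
$$
D_j|\mathcal L_j|\le8Ln\,(1+L2^{-j}).
$$
Lemma B.1 then yields $G_j\le CL^4\sqrt n\,(1+\sqrt L\,2^{-j/2})$. Also $G_{J+1}\le CL\sqrt n$. There are at most $CL$ levels, so (10) implies
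$$
\Big\|\sum_j\Delta_j\Big\|_{L^{2L}(\mathbb P)}\le CL^5\sqrt n.
$$
By Markov's inequality, the modulus of the sum exceeds $e$ times this bound with probability at most $e^{-2L}$.

Together with Step 1, the failure probability in the Poisson model is at most $5n^2e^{-L}$. By (P3), the failure probability for a sample of size $N$ is at most $15n^{5/2}e^{-L}\le n^4e^{-L}$. ∎

*Proof of Theorem 3.3.* If $n<7$ or $L>n$, the bound exceeds $1$ for a suitable $C$, and there is nothing to prove.

Otherwise fix a rule and a class $y$. Condition on the labels and on the points of class $1-y$. The functions $K_y$ and $t_y$ are then fixed, and the points of class $y$ are i.i.d. with law $Q_y$. Let $T_{y,a}$ be the target (2) at frequency $a$. Proposition B.3, applied with $\gamma=c_a(t_y(\cdot))/\beta_a$, gives
$$
|\hat T_{y,a}-T_{y,a}|\le C\beta_aL^5\sqrt n
$$
except with probability $n^4e^{-L}$. For an empty class, both quantities vanish.

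Let $F_y=Q_y\{x:g(x)=y\}$. By (1), $\sum_aT_{y,a}=n_yF_y$ and $\sum_a\beta_a\le CL$. Moreover,
$$
\Big|1-\sum_y\frac{n_y}nF_y-\mathrm{Err}(g)\Big|\le\Big|\frac{n_1}n-\mathbb P(Y=1)\Big|.
$$
By Hoeffding's inequality, the right side is at most $\sqrt{L/n}$ except with probability $2e^{-2L}$.

A union bound over rules, classes and frequencies gives total failure probability at most
$$
2Mq\,n^4e^{-L}+2e^{-2L}\le n^6MWe^{-L}\le\delta.
$$
Outside this event, every estimate has error at most $CL^6/\sqrt n$. Taking real parts and clipping cannot increase the error. ∎

### B.3 Proof of Theorem 3.4

Apply Theorem 3.3 with $M=n$ and $W=1$. Since $\hat k$ minimizes the estimated error,
$$
\mathrm{Reg}(\hat k)\le2\max_{k\in[n]}\big|\widehat{\mathrm{Err}}(g_k)-\mathrm{Err}(g_k)\big|.
$$
The bound in expectation follows from $\mathrm{Reg}(\hat k)\le1$. ∎

### B.4 Proof of Theorem 3.5

We construct order $\log n$ sites on which varying $k$ produces every pattern of predictions. Write labels as $\pm1$, and define the *weight* of an atom as $n$ times its probability. Set
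$$
s=\lfloor\tfrac1{10}\log_2n\rfloor,\quad M=2^s,\quad K=\lfloor n/(10s)\rfloor,\quad b=\lfloor n^{0.7}\rfloor,\quad\epsilon=\frac1{3\sqrt K}.
$$
Enumerate $\{\pm1\}^s$ as $\tau^1,\dots,\tau^M$. For $\tau\in\{\pm1\}^s$, define $P_\tau$ as follows.

Site $j\in[s]$ is an atom of weight $K$ at $10j$, whose label has mean $\epsilon\tau_j$. Around it we place auxiliary atoms at distinct distances in $[1,1.1]$. Those on the right have label $+1$, and those on the left have label $-1$. In order of increasing distance, they are:

1. for $a=1,\dots,M$, an atom of weight $b$ with label $\tau^a_j$, followed by an atom of weight $b$ with the opposite label;
2. one atom of weight $3K$ on each side.

For large $n$, each site and its auxiliary atoms weigh $7K+2Mb\le8K$ in total. Put the remaining weight, at least $n/5$, at $-100$ with label $-1$. Only the label means at the sites depend on $\tau$.

**The best $k$ attains the Bayes risk.** By Hoeffding's inequality and a union bound, with probability at least $1-1/n$ the count of every atom–label pair is within $\sqrt{n\log n}$ of its mean. On this event, the deviations around any site sum to $O(M\sqrt{n\log n})=o(b)$. Also $\epsilon K=o(b)$.

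Take $k_a=K+(2a-1)b\le2K$. Up to $o(b)$ points, the first $k_a$ neighbors of site $j$ consist of the site itself, the first $a-1$ pairs, and the first atom of pair $a$. Their vote is $\tau_j^ab+o(b)$, so $g_{k_a}(10j)=\tau_j^a$.

Each one-sided group of auxiliary atoms has diameter at most $0.1$, contains at least $2K$ sample points, and lies at distance at least $1$ from all other atoms. It is therefore classified correctly, as is the atom at $-100$. Thus, under $P_{\tau^a}$, the classifier $g_{k_a}$ attains the Bayes risk $\mathrm{Err}^*$ with probability at least $1-1/n$.

**No selector attains it.** Every classifier $\hat g$ satisfies
$$
\mathrm{Err}(\hat g)-\mathrm{Err}^*\ge\frac{K\epsilon}n\sum_{j=1}^s\mathbf 1\{\hat g(10j)\ne\tau_j\}.
$$
If $\tau$ and $\tau'$ differ in one coordinate, then
$$
\mathrm{KL}(P_\tau^n\,\|\,P_{\tau'}^n)=K\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le3K\epsilon^2=\frac13.
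$$
By Pinsker's inequality, their total variation distance is below $1/2$. Independent marks and randomization do not change this distance. For uniform $\tau$, each site is therefore mispredicted with probability at least $1/4$. Taking $\hat g=g_{\hat k}$, we conclude that some $\tau$ satisfies
$$
\mathbb E\,\mathrm{Reg}(\hat k)\ge\frac{s\sqrt K}{12n}-\frac1n\ge c\sqrt{\frac{\log n}n}.\qquad∎
$$
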